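\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\FR}{\textbf{FR}}
\newcommand{\SDP}{\textbf{SDP}}
\newcommand{\DNN}{\textbf{DNN}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\title{A Trichotomy for the Singularity Degree of Basic Semidefinite\\ Relaxations of Reduced Binary Constraint Problems}
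\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider facial reduction, \FR, for the basic semidefinite relaxation of a binary constraint problem. This relaxation has nonnegativity constraints on the blocks of constrained pairs. It is the doubly nonnegative, \DNN, relaxation when all pairs are included. We count \FR{} steps with the semidefinite and nonnegative cones split. We assume that the instance is \emph{reduced}, i.e., some feasible matrix has a positive diagonal.

We classify the worst-case singularity degree by the operations that preserve the constraints. For instances from a variety generated by a finite algebra, it is at most one if the variety is congruence permutable, exactly two if it is congruence modular but not permutable, and at least linear in the number of variables otherwise. In the first two cases, linear programming finds the minimal face and an error bound holds with exponent $1/2$. In the third case the exponent can be exponentially small. The upper bounds include the \DNN{} relaxation, and for Horn constraints so does the lower bound.
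\end{abstract}

\tableofcontents

\section{Introduction}

We study how the symmetries of a combinatorial problem control facial reduction, \FR, for its semidefinite programming, \SDP, relaxation. The symmetries are \emph{polymorphisms}: operations that combine several solutions into a new one. We show that two classical properties of these operations, congruence permutability and congruence modularity, decide whether one \FR{} step suffices, two steps suffice, or no fixed number does.

The singularity degree is the least number of steps of the \FR{} algorithm of Borwein and Wolkowicz~\cite{BW}. Sturm~\cite{Sturm} proved that degree $d$ implies an error bound with exponent $2^{-d}$. Hu, Sotirov and Wolkowicz~\cite{HSW} show that group symmetry reduction leaves the degree unchanged. They solve very large doubly nonnegative, \DNN, relaxations by splitting the semidefinite and nonnegative cones. Their method starts from a known exposing vector of the minimal face, and their applications have degree one. This raises two questions. Which problem classes have small degree, and can their minimal faces be found automatically?

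For matrix completion, Tanigawa~\cite{Tanigawa} relates the degree to the graph of the constraints. For $0$--$1$ programs, Hu~\cite{Hu1,Hu2} proves degree at most one for Shor relaxations with linear constraints, and constructs other relaxations with linearly growing degree. Polymorphisms have been used for neighbouring questions. These include the rounding of almost satisfiable instances~\cite{BK16,DKK}, where Horn clauses are known to be difficult~\cite{GZ}, the bit size of sums-of-squares proofs~\cite{BMV}, and the equations that vanish on the integral solutions~\cite{IMP}. Those results do not determine the minimal face of a fixed relaxation.

We allow any constraint graph and restrict the type of the constraints. The relaxation is the basic \SDP{} of~\cite{Rag}, which becomes the \DNN{} relaxation when the graph is complete. We count steps in the split form. We also assume that some feasible matrix has a positive diagonal, as happens whenever every value of every variable occurs in a solution. Under these conventions, Theorem~\ref{thm:main} covers every variety generated by a finite algebra. Linear equations over finite abelian groups need at most one step, $2$-satisfiability and precedence constraints need at most two, and Horn clauses can need linearly many. Thus the dividing line differs from that of polynomial-time solvability.

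The main work is the upper bound. We give a pruning procedure that uses only linear programming and linear algebra, and we prove that it finds the whole common null space of the feasible matrices. For this we turn solutions of a linear relaxation into positive semidefinite ones by iterating polymorphisms. The idea that iterating a symmetric operation destroys correlations is due to Brown-Cohen and Raghavendra~\cite{BCR}. We need a version that is conditional on shared information, and we use modularity to keep the variance from disappearing along with the correlations.

\subsection{Outline}

Section~\ref{sec:back} contains the definitions, the main theorem and the algebraic results that we quote. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

\section{Background}\label{sec:back}

\subsection{The basic relaxation}

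An \emph{instance} consists of finite domains $A_1,\dots,A_n$, a graph with edge set $E$ on $\{1,\dots,n\}$, and a relation $R_{ik}\subseteq A_i\times A_k$ for each $ik\in E$. A \emph{solution} is a point $x\in\prod_i A_i$ with $(x_i,x_k)\in R_{ik}$ for all $ik\in E$.

The relaxation uses a symmetric matrix $Y$ with blocks $Y_{ik}\in\R^{A_i\times A_k}$:
\begin{gather}
Y_{ii}\text{ diagonal},\quad Y_{ik}\one=Y_{ii}\one\ \ \forall i,k,\quad
Y_{ik}(a,b)=0\ \ \forall ik\in E,\ (a,b)\notin R_{ik},\label{eq:lin}\\
\trace Y_{11}=1,\qquad Y\succeq0,\qquad Y_{ik}\ge0\ \ \forall ik\in E.\label{eq:cone}
\end{gather}
The prescribed zeros are the gangster constraints. We write $\FF$ for the feasible set, $\LL$ for the linear space defined by~\eqref{eq:lin}, and $\NN$ for the common null space of the matrices in $\FF$. A feasible $Y$ is the Gram matrix of vectors $v_{i,a}$ for which $v_0=\sum_a v_{i,a}$ is a unit vector independent of $i$.

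\begin{definition}
An instance is \emph{reduced} if some $Y\in\FF$ has a positive diagonal.
\end{definition}

For $\varphi\in\R^{A_i}$, let $\varphi^i$ be the vector with $\varphi$ in block $i$ and zeros elsewhere. Put $Y[q]=q^TYq$. Then
\begin{equation}\label{eq:energy}
Y[\varphi^i-\chi^k]=\sum_{a,b}(\varphi(a)-\chi(b))^2\,Y_{ik}(a,b),\qquad Y\in\LL.
\end{equation}

\subsection{Facial reduction and error bounds}

We regard the relaxation as a conic system over the Cartesian product of a semidefinite cone and a nonnegative orthant. The orthant holds the \emph{edge entries}, i.e., the entries of $Y_{ik}$ for $ik\in E$. A face is described by a prescribed null space $\NN'$ and a set $Z$ of vanishing edge entries. An \FR{} step on this face uses a pair $(W_S,W_N)$ with
\begin{equation}\label{eq:step}
\langle W_S+W_N,Y\rangle=0\qquad\forall Y\in\LL.
\end{equation}
Here $W_S$ is positive semidefinite on $\NN'^\perp$, and $W_N$ is supported on the edge entries and is nonnegative outside $Z$. The step passes to the subface exposed by the pair. The \emph{singularity degree}, $\sd$, is the least number of steps needed to reach the minimal face.

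Let $\res(Y)$ be the sum of the violations of the linear equations and inequalities and the distance from $Y$ to the semidefinite cone. An \emph{error bound with exponent $\gamma$} holds if $\dist(Y,\FF)=O(\res(Y)^\gamma)$ on bounded sets. The constant may depend on the instance. By~\cite{Sturm}, one can take $\gamma=2^{-\sd}$.

\begin{remark}
The splitting matters. If $E$ is complete, the gangster pattern plus $\sum_{i,k}(\one^i-\one^k)(\one^i-\one^k)^T$ exposes the cone generated by $\FF$ as a face of the \DNN{} cone. So one step over the unsplit cone always suffices. That step need not reveal $\NN$, and hence need not give a strictly feasible formulation.
\end{remark}

\subsection{Invariance under operations}

An \emph{algebra} is a set with operations. A \emph{term} is a composition of the operations, and a \emph{polynomial} is a term with some arguments fixed. A \emph{congruence} is an equivalence relation preserved by the operations. A \emph{variety} is a class of algebras closed under subalgebras, products and quotients. It is \emph{(congruence) permutable} if $\alpha\circ\beta=\beta\circ\alpha$ for all congruences of its members. It is \emph{(congruence) modular} if all its congruence lattices are modular. Permutable varieties are modular; see~\cite{BS}.

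For a variety $\VV$, a \emph{$\VV$-instance} is one in which each $A_i$ is a finite member of $\VV$ and each $R_{ik}$ is a subalgebra of $A_i\times A_k$. A constraint of larger arity can be included as a new variable whose domain is its set of allowed tuples. Deleting from a solvable $\VV$-instance the values that occur in no solution gives a reduced $\VV$-instance.

\begin{theorem}\label{thm:main}
Let $\VV$ be a variety generated by a finite algebra.
\begin{enumerate}
\item If $\VV$ is permutable, every reduced $\VV$-instance has $\sd\le1$.
\item If $\VV$ is modular, every reduced $\VV$-instance has $\sd\le2$ and an error bound with exponent $1/2$. Its minimal face can be computed in time polynomial in the size of the relaxation, without knowing the operations. If $\VV$ is modular but not permutable, some reduced $\VV$-instance with $E$ complete has $\sd=2$.
\item If $\VV$ is not modular, then for every $m$ there is a reduced $\VV$-instance with $2m+2$ variables that has $\sd\ge m$ and no error bound with exponent larger than $2^{-m}$. Its domains are three fixed algebras.
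\end{enumerate}
\end{theorem}

Parts 1 and 2 hold for every $E$. The graphs in part 3 are not complete. Proposition~\ref{prop:horn} treats complete graphs for Horn constraints.

\begin{example}
Cosets in finite groups are preserved by $xy^{-1}z$ and fall under part 1. Relations preserved by a majority operation fall under part 2. Examples are $2$-clauses and constraints $x_k-x_i\ge d_{ik}$ on integer intervals. The semilattice $(\{0,1\},\wedge)$, which preserves Horn clauses, falls under part 3.
\end{example}

An operation $f$ is \emph{idempotent} if $f(x,\dots,x)=x$. It is \emph{cyclic} if $f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$. A \emph{Mal'tsev operation} satisfies $d(x,y,y)=d(y,y,x)=x$. We use three known results.

\begin{theorem}[Mal'tsev, Day; see~\cite{BS,Day}]\label{thm:day}
Let $\VV$ be generated by a finite algebra. If $\VV$ is permutable, it has a Mal'tsev term; otherwise some finite member has two nonpermuting congruences. If $\VV$ is modular, its members still generate a modular variety when only the idempotent terms are kept; otherwise some finite member has a nonmodular congruence lattice.
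\end{theorem}

\begin{theorem}[special case of~\cite{BK12}]\label{thm:cyclic}
A finite idempotent algebra in a modular variety has a cyclic term of every sufficiently large prime arity.
\end{theorem}

\begin{theorem}[{\cite[Chapters 2 and 4, and Theorem 8.5]{HM}}]\label{thm:tct}
Let $A$ be a finite algebra in a modular variety, and let $\beta$ be a minimal nonzero congruence. There is a unary polynomial $e=e\circ e$ such that $U=e(A)$ contains two distinct $\beta$-related elements. Every unary polynomial that maps $U$ into $U$ and separates two $\beta$-related elements of $U$ permutes $U$. Moreover, the operations induced on $U$ by polynomials satisfy one of the following.
\begin{enumerate}
\item[(a)] $U=\{0,1\}$, and they include $\wedge$ and $\vee$.
\item[(b)] They include a Mal'tsev operation. Every unary one with $h=h\circ h$ is constant or the identity. If $|U|=2$, none is a semilattice operation.
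\end{enumerate}
\end{theorem}

In the language of~\cite{HM}, $U$ is a minimal set with empty tail, of type 3 or 4 in (a) and of type 2 in (b).

An operation $h:A^m\to A$ induces a linear map $h_*:\R^{A^m}\to\R^A$ that pushes forward signed measures. For vectors and matrices we write
\[
h(\nu_1,\dots,\nu_m)=h_*(\nu_1\otimes\dots\otimes\nu_m),\qquad
h(M_1,\dots,M_m)=h_*(M_1\otimes\dots\otimes M_m)h_*^T,
\]
and $h(M)=h(M,\dots,M)$. Applied blockwise, a term maps feasible matrices to a feasible matrix. Indeed, the new Gram vectors are sums of tensor products of the old ones.

\section{Facial reduction for modular instances}\label{sec:upper}

In this section we fix a reduced instance from a modular variety. By Theorem~\ref{thm:day}, we may assume that all operations are idempotent.

\subsection{Exposing vectors}

We view relations $S_{ik}\subseteq R_{ik}$ as bipartite graphs. Let $\NN_S$ be the span of all vectors $\one^i-\one^k$ and all vectors $\one_C^i-\one_{C'}^k$, where $(C,C')$ is a connected component of some $S_{ik}$. Start with $S_{ik}=R_{ik}$ and apply the following rules until nothing changes.
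\begin{enumerate}
\item[(R1)] Consider the linear program whose solutions are distributions $\mu_i$ on $A_i$, and $\mu_{ik}$ on $S_{ik}$ with marginals $\mu_i,\mu_k$. Delete all pairs that have mass zero in every solution.
\item[(R2)] Delete all $(a,b)\in S_{ik}$ for which some $\varphi^i-\chi^k\in\NN_S$ has $\varphi(a)\ne\chi(b)$.
\end{enumerate}
This takes polynomial time. Although there may be many rounds, they amount to a single \FR{} step.

\begin{lemma}\label{lem:expose}
At termination there are $W_S\succeq0$ and $W_N\ge0$ satisfying~\eqref{eq:step}, with $\NN_S\subseteq\range W_S$ and $W_N$ positive on every edge entry outside $S$. In particular $\NN_S\subseteq\NN$. Each $S_{ik}$ is a subalgebra that projects onto $A_i$ and $A_k$.
\end{lemma}

\begin{proof}
For a linear functional $\ell$, write $\ell\preccurlyeq0$ if $-\ell$ agrees on $\LL$ with $\langle W_S+W_N,\cdot\rangle$ for some $W_S\succeq0$ and some $W_N\ge0$ on the edge entries. We show by induction that every edge entry outside $S$, as a functional of $Y$, is $\preccurlyeq0$. Initially these entries vanish on $\LL$. The negative of an edge entry is always $\preccurlyeq0$. Hence, under the induction hypothesis, so is every real combination of the entries outside $S$.

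By~\eqref{eq:energy}, $Y[q]\preccurlyeq0$ for each generator $q$ of $\NN_S$. The identity $Y[q+q']=2Y[q]+2Y[q']-Y[q-q']$ extends this to all $q\in\NN_S$. A second use of~\eqref{eq:energy} shows that the entries deleted by (R2) are $\preccurlyeq0$. For (R1), apply Farkas' lemma to the homogeneous form of the linear program, and substitute $Y_{ik}$ for $\mu_{ik}$ and the diagonal of $Y_{ii}$ for $\mu_i$. Adding the certificates for the deleted entries and for a basis of $\NN_S$ gives $(W_S,W_N)$. Since the instance is reduced, each $S_{ik}$ projects onto both domains.

Terms map solutions of the linear program to solutions, so (R1) preserves subalgebras. The components of $S_{ik}$ form a common quotient algebra of $A_i$ and $A_k$. The space $\NN_S^\perp$ consists of the families $(\nu_i)$ with equal total masses whose images on these quotients agree. It is therefore closed under terms. A pair $(a,b)$ survives (R2) exactly when some member of $\NN_S^\perp$ has the point masses at $a$ and $b$ in blocks $i$ and $k$. So (R2) preserves subalgebras as well.
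\end{proof}

Our goal is to prove $\NN=\NN_S$. We fix $Y^0\in\FF$ with positive diagonal. We also fix a solution $\mu$ of the linear program whose supports are exactly the $A_i$ and the $S_{ik}$. In general, $\mu$ does not extend to a positive semidefinite matrix.

\subsection{Common factors}

For $ik\in E$, the components of $S_{ik}$ identify a quotient of $A_i$ with a quotient of $A_k$. They also identify all the further quotients of these two. In addition, we identify the one-element quotients of all domains. A \emph{factor} $z$ is an equivalence class of quotients $A_i/\theta$ under the relation so generated.

If a chain of identifications takes a set $C\subseteq A_i$ to $C'\subseteq A_k$, then $\one_C^i-\one_{C'}^k\in\NN_S$. For $i=k$ this forces $C=C'$, because $Y^0_{ii}\succ0$. Thus all chains between two quotients give the same isomorphism, and distinct congruences of $A_i$ give distinct factors. Each factor $z$ has a well-defined algebra $A_z$ and distribution $\mu_z$. Put $H_z=L^2(A_z,\mu_z)$.

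We write $z\le u$ if $z$ arises as a quotient of $A_u$, and we regard each variable $i$ as a factor. The factors below $u$ form a lattice, the reversed congruence lattice of $A_u$. We view their spaces $H_z$ as subspaces of $H_u$, with orthogonal projections $\Pi_z$. Then $H_y\cap H_z=H_{y\wedge z}$. By (R2), the common factors of the two ends of an edge $ik$ are exactly those below the factor $w(ik)$ of components of $S_{ik}$.

Choose $\rho\in(0,1)$ that bounds the norms of the following operators:
\begin{itemize}
\item $\Pi_y\Pi_z$ on the orthogonal complement of $H_{y\wedge z}$, for all $y,z\le u$;
\item the conditional expectation $K_{ik}:H_i\to H_k$ under $\mu_{ik}$, on the complement of $H_{w(ik)}$, for all $ik\in E$.
\end{itemize}
This is possible because a conditional expectation preserves the norm only of functions that it fixes.

\subsection{Cyclic operations and decorrelation}

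\begin{lemma}\label{lem:dim}
Let $\psi:A^p\to A$ be cyclic and idempotent, with $A$ finite and $p$ prime. For every subspace $I\subseteq\R^A$, the vectors $\psi(\nu_1,\dots,\nu_p)$ with all $\nu_l\in I$ span a space of dimension at least $\dim I$.
\end{lemma}

\begin{proof}
Extend the $p$-adic valuation to $\R$ by Chevalley's theorem, and let $\mathcal O$ be the valuation ring. In a basis matrix of $I$, choose a maximal minor of least valuation. Cramer's rule then gives a basis matrix with entries in $\mathcal O$ that contains an identity submatrix.

The cyclic shift splits the nonconstant tuples of $A^p$ into orbits of size $p$. Hence $\psi(\nu,\dots,\nu)_a\equiv\nu_a^p\pmod{p\mathcal O}$ for $\nu\in\mathcal O^A$. So the images of the basis vectors have a maximal minor congruent to $1$.
\end{proof}

Call $(M,D,V)$ a \emph{state} on $A$ if the three matrices are positive semidefinite, $M+V$ is diagonal with trace one, and $D\preceq\rho V$. Its \emph{successor} under $\psi$ is defined by
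\begin{equation}\label{eq:succ}
M'=\psi(M),\qquad M'+D'=\psi(M+D),\qquad M'+V'=\psi(M+V).
\end{equation}

\begin{lemma}\label{lem:decor}
Consider finitely many operations as in Lemma~\ref{lem:dim}, each with an initial state, and iterate~\eqref{eq:succ} for all of them in parallel. There is a sequence of times along which all the matrices $D$ tend to zero.
\end{lemma}

\begin{proof}
Let $r\le\rho$ be the least nonnegative number with $D\preceq rV$. Expand~\eqref{eq:succ} multilinearly. A term of $D'$ with $j$ factors $D$ is at most $r^j$ times the corresponding term of $V'$. Therefore
\begin{equation}\label{eq:contract}
0\preceq D'\preceq rV'-(r-r^p)\psi(V),\qquad V'\succeq\psi(V).
\end{equation}
So the successor is a state, and $r'\le r$. Lemma~\ref{lem:dim}, applied to $\range V$, gives
\[
\rank V'\ge\rank\psi(V)\ge\rank V.
\]
If $\rank V'=\rank V$, then $\psi(V)$ dominates a positive multiple of $V'$. In that case~\eqref{eq:contract} gives $r'<r$ unless $r=0$.

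The closure of the joint orbit is compact and invariant. The sum of the numbers $r$ is lower semicontinuous, so it attains its minimum at some point of this closure. Along the forward orbit of that point every $r$ is constant, and every $\rank V$ is eventually constant. Hence every $r$ is zero, and so every $D$ is zero at that point.
\end{proof}

A \emph{random term} $g$ is a family of terms $g_\omega(x_1,\dots,x_N;c_1,\dots,c_s)$ indexed by a finite probability space $\Omega$. We call the $x_l$ \emph{inputs} and the $c_l$ \emph{parameters}. Put $\HH_u=L^2(\Omega)\otimes H_u^{\otimes N}$. For $z\le u$, define on $\HH_u$ the operators
\[
P_z=I\otimes\Pi_z^{\otimes N},\qquad T_z=I\otimes\bigl(\Pi_z+\rho(I-\Pi_z)\bigr)^{\otimes N}.
\]
Thus $P_z$ is the projection onto $\HH_z$. For $\varphi\in H_u$ and $c\in A_u^s$, let $F_{\varphi,c}\in\HH_u$ be the function $(\omega,x)\mapsto\varphi(g_\omega(x;c))$. Each triple $(u,z,c)$ defines matrices $M,D,V$ by
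\[
\varphi^TM\varphi=\langle F,P_zF\rangle,\quad
\varphi^TD\varphi=\langle F,(T_z-P_z)F\rangle,\quad
\varphi^TV\varphi=\langle F,(I-P_z)F\rangle,\quad F=F_{\varphi,c}.
\]
The matrix $M$ is the joint law of two evaluations $\xi,\xi'$ of $g$ that are conditionally independent given $\omega$ and the images of the inputs in $A_z$. In particular,
\begin{equation}\label{eq:twocopy}
\varphi^TV\varphi=\tfrac12\,\mathbb E\bigl(\varphi(\xi)-\varphi(\xi')\bigr)^2.
\end{equation}

\begin{definition}
A sequence of random terms with a fixed number of parameters is \emph{mixing} if $D\to0$ for every triple $(u,z,c)$.
\end{definition}

Suppose that we substitute independent random terms, with disjoint inputs and common parameters, into a fixed term $h(\,\cdot\,;c)$. Then each of $M$, $M+D$ and $M+V$ is obtained by applying $h(\,\cdot\,;c)$ to the corresponding matrices of the arguments. Hence such substitutions preserve mixing.

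The next lemma is the main use of modularity. It says that mixing sequences can retain variance in every direction.

\begin{lemma}\label{lem:noise}
Let $z<u$, and let $\bar c$ list the elements of $A_u$. Consider all mixing sequences for which the matrix $V$ of the triple $(u,z,\bar c)$ converges. The ranges of the limits span
\[
I_z=\{\nu\in\R^{A_u}:\varphi^T\nu=0\ \ \forall\varphi\in H_z\}.
\]
\end{lemma}

\begin{proof}
Each $V$ annihilates $H_z$. So it suffices to find, for any $\varphi\in H_u\setminus H_z$, a mixing sequence along which $\varphi^TV\varphi$ is bounded away from zero.

Let $\theta$ be the congruence of $A_u$ that defines $z$. Let $\alpha$ consist of the pairs $(a,b)\in\theta$ with $\varphi(\pi(a))=\varphi(\pi(b))$ for every unary polynomial $\pi$. This is a congruence, and $\alpha<\theta$. Apply Theorem~\ref{thm:tct} to $A_u/\alpha$ and a minimal nonzero congruence $\beta\le\theta/\alpha$, to obtain $e$ and $U$. Every polynomial of $A_u/\alpha$ is induced by a term with parameters $\bar c$. Let $f$ be a cyclic term of odd prime arity $p$ for $\prod_iA_i$, as in Theorem~\ref{thm:cyclic}.

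We first construct a random term $\lambda$ with one input and a term $t$ with $p$ inputs. The term $t$ will be cyclic on every $A_i$ for all values of the parameters. We place $t$ at the internal nodes of a complete $p$-ary tree, and independent copies of $\lambda$ at the leaves. We claim that, for the triple $(u,z,\bar c)$, the values at the root satisfy
\begin{equation}\label{eq:persist}
\Pr[(\xi,\xi')\notin\alpha]\ge\kappa>0,\quad\text{with $\kappa$ independent of the depth.}
\end{equation}

\emph{Case (a).} Let $h$ be a polynomial that acts on $U=\{0,1\}$ as the $p$-ary majority function. Let $t$ be $f$ applied to the $p$ cyclic shifts of $h$. Then $t$ is cyclic, and it acts as majority on $U$. Let $\lambda$ be $e(x)$ with probability $1/2$, and otherwise one of the constants $0,1$. Choose the probabilities of the constants so that $\lambda$ is an unbiased bit.

Write bits as signs $\pm1$. The conditional expectation of a leaf, given $\omega$ and the $\theta$-class of its input, has norm $\tau<1$. This is because $0$ and $1$ lie in the same $\theta$-class and are fixed by $e$. The root is an odd function of the independent leaves, so its multilinear expansion has no constant term. Its conditional expectation therefore has norm at most $\tau$. This gives~\eqref{eq:persist} with $\kappa=(1-\tau^2)/2$.

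\emph{Case (b).} Take $\lambda=e$ and $t=e\circ f$. We show that $t$ permutes $U$ in each argument, whatever elements of $U$ fill the other arguments. Since $t$ is idempotent on $U$, it is nonconstant on $\{a,b\}^p$ for distinct $\beta$-related $a,b\in U$. So one of these unary maps separates $a$ from $b$, and is a permutation.

Suppose that another one is not a permutation. Using cyclicity and changing the fixed arguments one at a time, we obtain a binary polynomial $h$ on $U$ and $a_1,a_0\in U$ such that $h(\cdot,a_1)$ is a permutation and $h(\cdot,a_0)$ is not. Iterate $h$ in its first argument $|U|!$ times. By (b), each $h(\cdot,y)$ is then the identity or a constant. With the Mal'tsev operation $d$, put
\[
G(x,y)=d\bigl(h(x,y),h(a_0,y),a_0\bigr).
\]
This equals $x$ when $h(\cdot,y)$ is the identity, and $a_0$ otherwise. So $G(a_1,\cdot)$ retracts $U$ onto $\{a_0,a_1\}$. By (b) we get $U=\{a_0,a_1\}$. But then $G$ is a semilattice operation, a contradiction.

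Thus, given all the other leaves, the root is a bijective function of the first leaf. That leaf is not determined by the $\theta$-class of its input. Further conditioning only decreases the expected conditional variance, so~\eqref{eq:persist} follows.

\emph{Mixing.} For other factors and parameters, $t$ need not be idempotent. We repair this as follows. Let $\delta(x;c)=t(x,\dots,x;c)$ and $L=(\max_i|A_i|)!$. Replace $t$ by $\psi=\delta^{2L-1}\circ t$ and $\lambda$ by $\delta^L\circ\lambda$. For every factor and all parameters, $\delta^L$ is a retraction, and $\psi$ is a cyclic idempotent operation on its range. With parameters $\bar c$, the map $\delta$ is the identity on $U$, so~\eqref{eq:persist} is unaffected.

For a single input we have $D=\rho V$, and adding a level to the tree applies~\eqref{eq:succ}. Lemma~\ref{lem:decor}, used for all triples at once, gives depths for which the trees $g$ form a mixing sequence.

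Finally, $(\xi,\xi')$ always lies in $\theta$, and $A_u$ has finitely many unary polynomials. By~\eqref{eq:persist} and the definition of $\alpha$, along a subsequence one fixed $\pi$ satisfies $\varphi(\pi(\xi))\ne\varphi(\pi(\xi'))$ with probability bounded away from zero. By~\eqref{eq:twocopy}, the sequence $\pi\circ g$ is as required.
\end{proof}

\subsection{Feasible matrices of maximum rank}

Fix a mixing sequence. We write $\approx$ when the difference tends to zero. Let $F=F_{\varphi,c}\in\HH_u$. Decompose $F=\sum_JF_J$ orthogonally, where $J$ is the set of inputs in which $F_J$ lies in $H_z^\perp$. Then
\[
\sum_{J\ne\emptyset}\rho^{2|J|}\|F_J\|^2\le\langle F,(T_z-P_z)F\rangle\to0.
\]
The operators $\Pi_y\Pi_z$ and $K_{ik}$ fix $H_{y\wedge z}$ and $H_{w(ik)}$, respectively. They map the orthogonal complement into the orthogonal complement, with norm at most $\rho$. Applying the last display to the factors $y\wedge z$ and $w(ik)$ gives
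\begin{equation}\label{eq:commute}
P_yP_zF\approx P_{y\wedge z}F,\qquad
(I\otimes K_{ik}^{\otimes N})F\approx P_{w(ik)}F\quad(\text{for }u=i).
\end{equation}

Define $\Delta_zF\in\HH_z$ by M\"obius inversion from $P_zF=\sum_{y\le z}\Delta_yF$. By~\eqref{eq:commute}, for all $y,z'\le u$,
\[
\sum_{z\le z'}P_y\Delta_zF\approx\sum_{z\le z',\,z\le y}\Delta_zF.
\]
Inverting in $z'$ shows that $P_y\Delta_zF\approx0$ unless $z\le y$. Now let $F'\in\HH_{u'}$ be another function of this kind, and let $w\le u,u'$. Then $\langle\Delta_zF,\Delta_yF'\rangle\approx0$ for distinct $y,z\le w$, and so
\begin{equation}\label{eq:parseval}
\langle P_wF,P_wF'\rangle\approx\sum_{z\le w}\langle\Delta_zF,\Delta_zF'\rangle.
\end{equation}
If $F\in\HH_y$, then $P_{z'}F\approx P_{z'\wedge y}F$ for all $z'$. The same inversion gives
\begin{equation}\label{eq:below}
\Delta_zF\approx0\qquad\text{if }F\in\HH_y\text{ and }z\not\le y.
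\end{equation}

Let $v_{i,a}$ be Gram vectors of $Y^0$, and put $v_{i,c}=v_{i,c_1}\otimes\dots\otimes v_{i,c_s}$. Define a linear map $\Phi$ by
\[
\Phi(\varphi^i)=\sum_{c\in A_i^s}v_{i,c}\otimes\bigoplus_{z\le i}\Delta_zF_{\varphi,c}.
\]
The second tensor factor lies in $\bigoplus_z\HH_z$, which has one summand for each factor.

\begin{lemma}\label{lem:glue}
The matrices $Y=\Phi^*\Phi$ are bounded, and all their limit points are feasible.
\end{lemma}

\begin{proof}
Boundedness and $Y\succeq0$ are clear. The vector $\Phi(\one^i)$ is $v_0^{\otimes s}$ times the constant function $1$ in the summand of the one-element factor. It is a unit vector independent of $i$.

Write $F_{a,c}$ for $F_{\varphi,c}$ when $\varphi$ is the indicator of $a$. The vectors $v_{i,c}$ are orthogonal for fixed $i$. So~\eqref{eq:parseval} gives $Y_{ii}(a,b)\approx\sum_c\|v_{i,c}\|^2\langle F_{a,c},F_{b,c}\rangle$, which vanishes for $a\ne b$. For $ik\in E$, the common factors of $i$ and $k$ are those below $w(ik)$. Hence~\eqref{eq:parseval} and~\eqref{eq:commute} give
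\[
Y_{ik}(a,b)\approx\sum_{c,c'}\ \prod_{l=1}^sY^0_{ik}(c_l,c'_l)\ \bigl\langle(I\otimes K_{ik}^{\otimes N})F_{a,c},F_{b,c'}\bigr\rangle.
\]
The right side is the probability that $g_\omega$ returns $(a,b)$ when its inputs are drawn from $\mu_{ik}$ and its parameters from $Y^0_{ik}$. It is nonnegative, and it vanishes outside the subalgebra $R_{ik}$.
\end{proof}

\begin{theorem}\label{thm:null}
$\NN=\NN_S$.
\end{theorem}

\begin{proof}
Suppose that $q\in\NN\setminus\NN_S$. For each factor $z$, choose a variable $i(z)\ge z$. Modulo $\NN_S$, a function in $H_z$ may be placed in any variable above $z$. So we may assume $q=\sum_z\varphi_z^{i(z)}$ with $\varphi_z\in H_z$.

Go through the factors from the top down. Whenever $\varphi_z\in\sum_{y<z}H_y$, distribute it among the lower factors. Since $q\notin\NN_S$, this fails at some factor $u$. At that point
\[
\varphi:=\varphi_u\notin\sum_{z<u}H_z,\qquad\varphi_z=0\quad\forall z>u.
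\]

For every mixing sequence, Lemma~\ref{lem:glue} gives $\Phi(q)\to0$. By~\eqref{eq:below}, only $\varphi_u$ contributes to the summand $\HH_u$ in the limit. The vectors $v_{i(u),c}$ are orthogonal and nonzero. Hence $\Delta_uF_{\varphi,c}\to0$ for every $c$, and therefore
\begin{equation}\label{eq:near}
\dist\Bigl(F_{\varphi,\bar c},\ \sum_{z<u}\HH_z\Bigr)\to0\quad\text{for every mixing sequence.}
\end{equation}
If $|A_u|=1$, this is absurd, since $F_{\varphi,\bar c}$ is then a nonzero constant.

Otherwise, choose a cyclic term $f$ of $A_u$ whose prime arity $p$ is at least the number of factors below $u$. List the factors $z<u$ as $z_1,\dots,z_p$, with repetitions. The space $I=\bigcap_lI_{z_l}$ is not annihilated by $\varphi$. It is closed under $f$, because $f$ commutes with quotient maps. By Lemma~\ref{lem:dim}, $I$ is spanned by the vectors $f(\nu_1,\dots,\nu_p)$ with $\nu_l\in I$. So
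\begin{equation}\label{eq:nonzero}
\varphi^Tf(\nu_1,\dots,\nu_p)\ne0\qquad\text{for some }\nu_l\in I_{z_l}.
\end{equation}
By multilinearity and Lemma~\ref{lem:noise}, we may take $\nu_l\in\range V_l$. Here $V_l$ is the limit matrix of a mixing sequence $g_l$ for the triple $(u,z_l,\bar c)$.

The sequence $g=f(g_1,\dots,g_p)$, formed with disjoint inputs, is mixing. Its space $\HH_u$ is the tensor product of those of the $g_l$. The orthogonal projection $\bigotimes_l(I-P_{z_l})$ annihilates every $\HH_z$ with $z<u$. Yet, by~\eqref{eq:nonzero},
\[
\Bigl\|\Bigl(\bigotimes_l(I-P_{z_l})\Bigr)F_{\varphi,\bar c}\Bigr\|^2\longrightarrow\varphi^Tf(V_1,\dots,V_p)\varphi>0.
\]
This contradicts~\eqref{eq:near}.
\end{proof}

\subsection{Singularity degree}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:expose} and Theorem~\ref{thm:null}, one step reaches the minimal face of the semidefinite cone. What remains is polyhedral, and we finish as in~\cite{LMT}.

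Take $Y^0$ in the relative interior of $\FF$. Let $Z$ be its set of zero edge entries, and let $\LL'=\{Y\in\LL:Y\NN=0\}$. If $Y\in\LL'$ has nonnegative edge entries, then a positive multiple of $Y^0+\epsilon Y$ is feasible for small $\epsilon>0$. So $Y$ vanishes on $Z$. By Farkas' lemma, some $W_N\ge0$ is positive on $Z$ and orthogonal to $\LL'$. Then~\eqref{eq:step} holds with some $W_S$ whose quadratic form vanishes on $\NN^\perp$. This is the second step. The pruning procedure gives a rational basis of $\NN$, and linear programming over $\LL'$ gives $Z$.

For the error bound, let $Y_+$ be the projection of $Y$ onto the semidefinite cone. The certificate of Lemma~\ref{lem:expose} gives $\langle W_S,Y_+\rangle=O(\res Y)$. So the block of $Y_+$ on $\NN$ is $O(\res Y)$. On bounded sets, its block between $\NN$ and $\NN^\perp$ is then $O(\sqrt{\res Y})$. Thus $Y$ lies within $O(\sqrt{\res Y})$ of the minimal semidefinite face. The relative interior of this face meets the polyhedron of the remaining constraints, at $Y^0$. The two sets are therefore boundedly linearly regular~\cite{BBL}: on bounded sets, the distance to their intersection is at most a constant times the sum of the distances to them. This gives the exponent $1/2$.

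Now let $\VV$ be permutable. The support of $Y^0_{ik}$ is closed under terms. If it contains $(a,b')$, $(a',b')$ and $(a',b)$, the Mal'tsev term shows that it contains $(a,b)$. So it is a disjoint union of rectangles $C\times C'$. For each of them, $\one_C^i-\one_{C'}^k\in\NN=\NN_S$. By (R2), $S_{ik}$ lies in this union. Thus the first step already exposes all of $Z$, and $\sd\le1$.
\end{proof}

\section{Instances with larger singularity degree}\label{sec:lower}

\subsection{Nonpermutable varieties}

\begin{proof}[Proof of the last claim in part 2 of Theorem~\ref{thm:main}]
Let $\alpha,\beta$ be nonpermuting congruences of a finite $A\in\VV$. Let $R$ be the image of $A$ in $A/\alpha\times A/\beta$. Then some pair $(a,b)\notin R$ has both ends in the same component of $R$.

Take $A_1=A_2=A/\alpha$ and $A_3=A/\beta$. Let $R_{12}$ be equality, $R_{13}=R$ and $R_{23}=A_2\times A_3$. Every value occurs in a solution. Feasible matrices have $Y_{23}=Y_{13}$, so $Y_{23}(a,b)=0$ on $\FF$.

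The pair $(a,b)$ and a path in $R$ form an even cycle. Let $Y'_{23}$ alternate between $1$ and $-1$ on this cycle, with $Y'_{23}(a,b)=1$, and let all other entries of the symmetric matrix $Y'$ be zero. Then $Y'\in\LL$. The third block of any $q\in\NN$ is constant on the components of $R$, as we see by testing $q$ against solutions. So $Y'[q]=0$.

In a first \FR{} step, $\range W_S\subseteq\NN$, and the $(2,3)$ block of $W_N$ vanishes on $R$. Equation~\eqref{eq:step} for $Y'$ then forces this block to vanish at $(a,b)$. Hence a second step is needed.
\end{proof}

\subsection{Nonmodular varieties}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:main}]
A nonmodular lattice contains a pentagon. After passing to a quotient, we obtain a finite $A\in\VV$ with congruences
\[
\alpha<\beta,\qquad\beta\wedge\gamma=0,\qquad\beta\le\alpha\vee\gamma.
\]
The variables are $u\in A/\alpha$, $x_0,\dots,x_m\in A$ and $y_1,\dots,y_m\in A/\gamma$. The constraints are:
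\begin{itemize}
\item $u$ is the $\alpha$-class of $x_0$;
\item for $j\ge1$, $u$ and $x_j$ lie in the same $\beta$-class;
\item for $j\ge1$, $y_j$ is the $\gamma$-class of $x_j$;
\item for $j\ge1$, $y_j$ meets the $\alpha$-class of $x_{j-1}$.
\end{itemize}
These relations are subalgebras. Taking all $x_j$ equal shows that every value occurs in a solution.

Let $d_j(Y)$ be the sum of the entries $Y_{u,x_j}(B,a)$ with $a\notin B$. We claim that $d_j=0$ on $\FF$. This holds for $j=0$. Suppose that $d_{j-1}=0$ and $Y_{u,x_j}(B,a)>0$. Let $C$ be the $\gamma$-class of $a$. We have $v_{u,B}=\sum_{b\in B}v_{x_{j-1},b}$ and $v_{y_j,C}=\sum_{b\in C}v_{x_j,b}$. These two vectors have positive inner product, so some $a'$ lies in $B\cap C$. Then $(a,a')\in\beta\wedge\gamma=0$, and $a\in B$. This proves the claim.

We now build almost feasible matrices. In $L^2(A)$ with the uniform distribution, let $\Pi_\theta$ be the projection onto the space $H_\theta$ of functions constant on $\theta$-classes. Put $Q=\Pi_\alpha-\Pi_\beta$. Since $H_\alpha\cap H_\gamma\subseteq H_\beta$, there is a linear map $Q':L^2(A)\to\range Q$ that equals $Q$ on $H_\alpha$ and vanishes on $H_\gamma$. Let $\kappa=\|Q'\|$. Take $\delta_m>0$ small, and put $\delta_{j-1}=(\kappa\delta_j)^2$.

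Write $x_{-1}$ for $u$, with function space $H_\alpha$. For functions $\varphi_l$ of $x_l$ and $\varphi_j$ of $x_j$, define the blocks of $Y$ as bilinear forms:
\[
Y(\varphi_l,\varphi_j)=
\begin{cases}
\langle\varphi_l,\varphi_j\rangle&\text{if }l=j,\\
\langle\varphi_l,(\Pi_\alpha-\delta_jQ')\varphi_j\rangle&\text{if }0\le l=j-1,\\
\langle\varphi_l,(\Pi_\alpha-\delta_jQ)\varphi_j\rangle&\text{for all other }l<j.
\end{cases}
\]
The blocks of $y_j$ are those of $x_j$ restricted to $H_\gamma$.

The diagonal and marginal equations hold. The block $(x_j,y_j)$ is feasible by construction. The block $(x_{j-1},y_j)$ is feasible because $Q'H_\gamma=0$. The block $(u,x_j)$ is given by $(1-\delta_j)\Pi_\alpha+\delta_j\Pi_\beta$. It is nonnegative and respects $\beta$, and $d_j(Y)$ is a fixed positive multiple of $\delta_j$.

It remains to check that $Y\succeq0$. Split $\varphi_j=b_j+s_j+t_j$ with $b_j=\Pi_\beta\varphi_j$ and $s_j=Q\varphi_j$. The quadratic form of $Y$ equals
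\[
\Bigl\|\sum_jb_j\Bigr\|^2+\sum_{l,j}G_{lj}\langle s_l,s_j\rangle+\sum_j\|t_j\|^2-2\sum_{j=1}^m\delta_j\langle s_{j-1},Q't_j\rangle,
\]
where $G_{jj}=1$ and $G_{lj}=1-\delta_{\max(l,j)}$ for $l\ne j$. Let $J$ be the all-ones matrix, $J_{<j}$ its restriction to indices below $j$, and $I_{\ge j}$ the identity on the other indices. With $\delta_{-1}=0$,
\[
G=(1-\delta_m)J+\sum_{j=0}^m(\delta_j-\delta_{j-1})(J_{<j}+I_{\ge j})\succeq\operatorname{Diag}(\delta_{-1},\dots,\delta_m).
\]
So the form is at least $\sum_{j=1}^m(\kappa\delta_j\|s_{j-1}\|-\|t_j\|)^2\ge0$.

Only the gangster constraints on $(u,x_0)$ are violated. Thus $\res Y=O(\delta_0)=O(\delta_m^{2^m})$, while $\dist(Y,\FF)$ is at least a constant times $\delta_m$. Letting $\delta_m\to0$ rules out every exponent above $2^{-m}$. Sturm's bound then gives $\sd\ge m$.
\end{proof}

\subsection{Doubly nonnegative relaxations}

The matrices above may have negative entries in blocks outside $E$. For Horn constraints this can be avoided.

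\begin{prop}\label{prop:horn}
For every $m$ there is a reduced instance with $E$ complete, with $m+2$ variables over the domains $\{0,1\}$ and $\{0,1\}^2$, and with relations preserved by $\wedge$, that has $\sd\ge m$ and no error bound with exponent larger than $2^{-m}$.
\end{prop}

\begin{proof}
The variables are $u\in\{0,1\}$ and $x_j=(a_j,b_j)$ for $0\le j\le m$. The nontrivial constraints are
\[
u=a_0\wedge b_0,\qquad a_j\wedge b_j\le u\le a_j,\qquad a_{j-1}\wedge b_{j-1}\le b_j\qquad(j\ge1).
\]
Every value occurs in a solution. On $\FF$ we have $v_{u,1}=v_{x_0,11}$. If $v_{u,1}=v_{x_{j-1},11}$, then $Y_{u,x_j}(1,10)=0$, and~\eqref{eq:energy} gives $v_{u,1}=v_{x_j,11}$. So $Y_{u,x_m}(1,10)=0$ on $\FF$.

Consider the following random assignment, in which $u$ is unbiased. If $u=0$, the $x_j$ are independent and uniform on $\{00,01,10\}$. If $u=1$, choose $l\in\{0,\dots,m+1\}$ with probabilities $\eta_0\le\dots\le\eta_{m+1}$. Then set $x_j=11$ for $j<l$ and $x_j=10$ for $j\ge l$. Take the moment matrix of this assignment, and for each $j\ge1$ add
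\[
-\tfrac12\eta_j(\one_{11}-\one_{00})(\one_{10}-\one_{01})^T
\]
to the block $(x_{j-1},x_j)$, symmetrically. This cancels the forbidden entry $(11,10)$ and preserves the marginals. For small $\eta_m$, the resulting matrix $Y$ is nonnegative. Its only violated equation is $Y_{u,x_0}(1,10)=0$, by $\eta_0/2$.

For a vector with blocks $\varphi_j$ on the variables $x_j$, put
\[
s_j=|\varphi_j(11)-\varphi_j(10)|,\qquad t_j=|\varphi_j(10)-\varphi_j(01)|+|\varphi_j(10)-\varphi_j(00)|.
\]
The quadratic form of the moment matrix is at least $\kappa\sum_j(t_j^2+\eta_js_j^2)$, for an absolute constant $\kappa>0$. The terms $t_j^2$ come from independence when $u=0$. The other terms come from comparing $l=j$ with $l=j+1$ when $u=1$. The correction changes the form by at most $\sum_{j\ge1}\eta_j(s_{j-1}+t_{j-1})t_j$. Hence $Y\succeq0$ if $\eta_{j-1}=(\eta_j/\kappa)^2$ for $1\le j\le m$ and $\eta_m$ is small.

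Now $\res Y=O(\eta_m^{2^m})$, while $Y_{u,x_m}(1,10)\ge\eta_m/2$. We conclude as before.
\end{proof}

\begin{remark}
It is suggested in~\cite{HSW} that adding nonnegativity raises the singularity degree by at most one. For general equations this fails, even over the unsplit \DNN{} cone. With indices $0,1,\dots,m,*$, consider
\[
X_{00}=1,\qquad X_{11}+X_{1*}=0,\qquad X_{jj}+X_{j*}=X_{0,j-1}\quad(2\le j\le m).
\]
Let $e_0,\dots,e_m,e_*$ be orthonormal. The Gram matrix of $e_0$, the vectors $(e_j-e_*)/2$ and $e_*$ is strictly feasible for the \SDP. In the \DNN{} program, rows $1,\dots,m$ vanish. Once rows $1,\dots,k-1$ are removed, an exposing vector has quadratic form
\[
\sum_{j\ge k}y_j(x_j^2+x_jx_*)-\sum_{j>k}y_jx_0x_{j-1}.
\]
Nonnegativity at $e_j$ and at $e_0+\epsilon e_{j-1}$ forces $y_j=0$ for $j>k$. So each step removes one row, and $m$ steps are needed.
\end{remark}

\section{Conclusion}\label{sec:concl}

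For reduced binary instances, we have determined the worst-case behaviour of \FR{} on the split basic relaxation for every variety generated by a finite algebra. One step suffices for permutable varieties, two for modular varieties, and no fixed number for any other. In the modular case, the exposing vector that the method of~\cite{HSW} takes as input for the semidefinite cone is produced by linear programming, and the error bound has exponent $1/2$ for every number of variables.

Two questions remain open. First, our upper bounds use a feasible matrix with positive diagonal, and we have not proved them for feasible instances that are not reduced. Second, when $E$ is required to be complete, we have bounded degree for modular varieties and unbounded degree for Horn constraints. We have not classified the remaining nonmodular varieties in that setting.

\begin{thebibliography}{99}
\bibitem{BK12} L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Log. Methods Comput. Sci.} 8, 2012.
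\bibitem{BK16} L. Barto and M. Kozik. Robustly solvable constraint satisfaction problems. \emph{SIAM J. Comput.} 45, 2016.
\bibitem{BBL} H. H. Bauschke, J. M. Borwein and W. Li. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. \emph{Math. Program.} 86, 1999.
\bibitem{BMV} A. Bortolotti, M. Mastrolilli and L. F. Vargas. On the degree automatability of sum-of-squares proofs. arXiv:2504.17756.
\bibitem{BW} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83, 1981.
\bibitem{BCR} J. Brown-Cohen and P. Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598.
\bibitem{BS} S. Burris and H. P. Sankappanavar. \emph{A Course in Universal Algebra}. Springer, 1981.
\bibitem{DKK} V. Dalmau, M. Kozik, A. Krokhin, K. Makarychev, Y. Makarychev and J. Opr\v{s}al. Robust algorithms with polynomial loss for near-unanimity CSPs. \emph{SIAM J. Comput.} 48, 2019.
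\bibitem{Day} A. Day. A characterization of modularity for congruence lattices of algebras. \emph{Canad. Math. Bull.} 12, 1969.
\bibitem{GZ} V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. \emph{Theory Comput.} 8, 2012.
\bibitem{HM} D. Hobby and R. McKenzie. \emph{The Structure of Finite Algebras}. Contemp. Math. 76, AMS, 1988.
\bibitem{Hu1} H. Hu. On the singularity degree of Shor relaxations for 0-1 programs. arXiv:2607.12476.
\bibitem{Hu2} H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945.
\bibitem{HSW} H. Hu, R. Sotirov and H. Wolkowicz. Facial reduction for symmetry reduced semidefinite and doubly nonnegative programs. arXiv:1912.10245.
\bibitem{LMT} B. F. Louren\c{c}o, M. Muramatsu and T. Tsuchiya. Facial reduction and partial polyhedrality. \emph{SIAM J. Optim.} 28, 2018.
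\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{Proc. STOC}, 2008.
\bibitem{Sturm} J. F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10, 2000.
\bibitem{Tanigawa} S. Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. \emph{SIAM J. Optim.} 27, 2017.
\bibitem{IMP} A dichotomy theorem for CSP-based ideal membership. arXiv:2612.40016.
\end{thebibliography}

\end{document}
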